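\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathrm E}
\renewcommand{\P}{\mathrm P}
\newcommand{\F}{\mathcal F}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\tod}{\xrightarrow{\ \mathcal D\ }}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\title{Efficient estimation and confidence intervals for affine causal processes that are not differentiable in their parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

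\begin{abstract}
We study affine causal time series whose conditional mean and scale may be only H\"older continuous in the parameter. The past is forgotten exponentially fast, and derivatives are replaced by two conditions on the moments of local increments. The noise has finite variance and an unknown bounded symmetric density, continuous and positive at zero. We find the limit law of the Laplacian quasi-maximum likelihood estimator (QMLE). When the noise has finite Fisher information for location and scale, we construct an estimator attaining the exact semiparametric local minimax bound, and confidence intervals of exact asymptotic level. The construction uses neither the rate of convergence nor the limit law, which need not be Gaussian. Our conditions hold for identifiable ARMA-APARCH processes with finite variance and positive volatility coefficients, whatever the unknown power $\delta>0$. The optimal rate for their ARMA parameters is $\sqrt n$, $\sqrt{n\log n}$ or $n^{1/(1+2\delta)}$ according as $\delta$ is above, at or below $1/2$.
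\end{abstract}

\section{Introduction}

We consider inference from observations $X_1,\dots,X_n$ of an affine causal process, that is, a stationary solution of
\begin{equation}\label{model}
X_t=M_{\theta_0}(X_{t-1},X_{t-2},\dots)\,\zeta_t+f_{\theta_0}(X_{t-1},X_{t-2},\dots),\qquad t\in\Z.
\end{equation}
In this equation,
\begin{itemize}
\item the parameter $\theta_0$ is an interior point of a compact set $\Theta\subset\R^d$;
\item the $\zeta_t$ are i.i.d.\ with an unknown symmetric density $g$, with $\E|\zeta_0|=1$ and $\tau:=\Var|\zeta_0|<\infty$;
\item the measurable functions $f_\theta$ and $M_\theta>0$ are given.
\end{itemize}
This class was studied in \cite{DW,BW} and contains the usual ARMA and GARCH-type models. Bardet, Boularouk and Djaballah \cite{BBD} estimate $\theta_0$ by the Laplacian QMLE, which needs two moments where the Gaussian QMLE needs four. Their central limit theorem assumes that $f_\theta$ and $M_\theta$ are twice continuously differentiable in $\theta$. So do those for the Gaussian QMLE \cite{BW} and for the recent logistic QMLE \cite{WQLT}. Efficient estimation with unknown $g$ \cite{DKW,DK} is based on a Newton step, and thus also on derivatives.

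This smoothness fails in a leading example of \cite{BBD}. The volatility of an ARMA-APARCH process is built from the $\delta$-th powers of the absolute ARMA residuals. As a function of the ARMA parameters, it is not twice differentiable when $\delta<2$, and not differentiable when $\delta\le1$. The power fitted in \cite{DGE} is about $1.4$, and the one simulated in \cite{BBD} is $1.2$.

For small powers the conclusions change too. Heuristically, shifting the residuals by $r$ changes the volatility by about $r^\delta$ at a fraction $r$ of the dates. This carries information of order $r^{1+2\delta}$, which exceeds the usual $r^2$ when $\delta<1/2$. The rate and the shape of the limit law then depend on an unknown parameter, and the Fisher information for $\theta$ provides neither standard errors nor an efficiency bound.

We develop a theory for \eqref{model} that takes no derivative in $\theta$. It assumes exponential forgetting of the past, identifiability, and two conditions on the local increments of $f_\theta$ and $M_\theta$. There are three results.
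\begin{enumerate}
\item If $g$ is bounded, and continuous and positive at zero, the rescaled Laplacian QMLE converges to the minimizer of a Gaussian field (Theorem \ref{T1}).
\item If $g$ also has finite Fisher information for location and scale, we construct from the data a probability measure $\Pi_n$ on $\Theta$ whose marginal quantiles are confidence bounds of exact asymptotic level (Theorem \ref{T2}). The same formula is used whatever the rates and the limit law.
\item Under the same assumptions, the mean of $\Pi_n$ is locally asymptotically minimax, with the exact constant, in the model where $g$ is unknown (Theorem \ref{T3}). In this statement the law of the presample values is held fixed.
\end{enumerate}
We verify the conditions for identifiable ARMA-APARCH processes of arbitrary orders, with finite variance and positive ARCH and GARCH coefficients, for every $\delta>0$ (Proposition \ref{P}). When $\delta<1/2$, the ARMA parameters are estimated at rate $n^{1/(1+2\delta)}$, and as precisely as if the noise density and the volatility parameters were known.

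Section \ref{Def} defines the estimators and lists the assumptions. Section \ref{Main} gives the limit theorems, their relation to earlier work and the examples. The proofs are in Section \ref{Proofs}.

\section{Definitions and assumptions}\label{Def}

\subsection{Definition of the estimators}

Write $f^t_\theta=f_\theta(X_{t-1},X_{t-2},\dots)$ and $M^t_\theta=M_\theta(X_{t-1},X_{t-2},\dots)$. The computable versions $\wh f^t_\theta$ and $\wh M^t_\theta$ are obtained by replacing $X_0,X_{-1},\dots$ with zeros. The Laplacian QMLE is
\[
\wh\theta_n\in\argmin_{\theta\in\Theta}\sum_{t=1}^n\wh q_t(\theta),\qquad
\wh q_t(\theta)=\log\wh M^t_\theta+|X_t-\wh f^t_\theta|/\wh M^t_\theta .
\]
We write $q_t(\theta)$ for the same expression without hats.

The second estimator comes from expanding the log-likelihood to second order in the conditional location and log-scale, in which it is smooth even when it is not smooth in $\theta$. Let $\mathcal T_n=\{t:(\log n)^2<t\le n\}$, and let $\langle\cdot\rangle$ denote the average over $t\in\mathcal T_n$. Let $[y]_c$ be the point of $[-c,c]$ closest to $y$; on vectors this acts coordinatewise.

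\medskip\noindent\emph{Residuals and displacements.} Put
\[
\wh\zeta_t=\frac{X_t-\wh f^t_{\wh\theta_n}}{\wh M^t_{\wh\theta_n}},\qquad
\wh m_t(\theta)=\Bigg[\frac{\wh f^t_{\wh\theta_n}-\wh f^t_\theta}{\wh M^t_{\wh\theta_n}}\Bigg]_1,\qquad
\wh s_t(\theta)=\Bigg[\log\frac{\wh M^t_\theta}{\wh M^t_{\wh\theta_n}}\Bigg]_1,
\]
and $(y_{t,1},y_{t,2},y_{t,3})=(\wh m_t,\ \wh s_t-\langle\wh s\rangle,\ \langle\wh s\rangle)$.

\medskip\noindent\emph{Scores.} Let $\phi_j(z)$ be the positive multiple of $z^je^{-z^2}$ for which
\[
\sup_z\,(1+z^2)\big(|\phi_j(z)|+|\phi_j'(z)|+|\phi_j''(z)|\big)=1.
\]
With $K=\lceil\log n\rceil$, let $\Phi_1=(\phi_1,\phi_3,\dots,\phi_{2K-1})^\top$ and $\Phi_2=(\phi_0,\phi_2,\dots,\phi_{2K-2})^\top$. Define $D_1\phi(z)=\phi'(z)$ and $D_2\phi(z)=-z\phi'(z)$. For $i=1,2$ put
\[
\wh\psi_i=\wh c_i^{\,\top}\Phi_i,\qquad
\wh c_i=\big(\langle\Phi_i(\wh\zeta)\Phi_i(\wh\zeta)^\top\rangle+K^{-1}\mathrm{Id}\big)^{-1}\langle D_i\Phi_i(\wh\zeta)\rangle .
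\]
This is a penalized score estimator in the manner of \cite{Cox}. Finally put $\wh\psi_3(z)=(1-|z|)/\langle(1-|\wh\zeta|)^2\rangle$, and $\wh I_i=\langle\wh\psi_i(\wh\zeta)^2\rangle$ for $i=1,2,3$.

\medskip\noindent\emph{Integration.} Define
\begin{equation}\label{Lambda}
\Lambda_n(\theta)=\sum_{i=1}^3\sum_{t\in\mathcal T_n}\Big\{\wh\psi_i(\wh\zeta_t)\,y_{t,i}(\theta)+\tfrac12\wh I_i\,y_{t,i}(\theta)^2\Big\},\qquad
\Pi_n(d\theta)=\frac{e^{-\Lambda_n(\theta)}\1_\Theta(\theta)\,d\theta}{\int_\Theta e^{-\Lambda_n}} .
\end{equation}
Our estimator is $\wt\theta_n=\int\theta\,\Pi_n(d\theta)$. Our confidence interval $\mathcal I_{n,i}(\alpha)$ for the $i$-th coordinate has as endpoints the quantiles of orders $\alpha/2$ and $1-\alpha/2$ of the $i$-th marginal of $\Pi_n$.

\subsection{Stationarity and conditions on the noise}

We assume that $X_t$ is a fixed measurable function of $(\zeta_t,\zeta_{t-1},\dots)$, and write $\F_t=\sigma(\zeta_j,\,j\le t)$. A star marks a quantity recomputed after $(\zeta_j)_{j\le0}$ has been replaced by an independent copy. The supremum norm on $\Theta$ is $\|\cdot\|_\Theta$. The following conditions are required for some $\iota,\rho\in(0,1)$.
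\begin{itemize}
\item \textbf{Condition C1} (Continuity and bounds). The functions $f^t_\theta,M^t_\theta,\wh f^t_\theta,\wh M^t_\theta$ are continuous in $\theta$. There is a constant $\underline M>0$ such that $M_\theta\ge\underline M$ for all $\theta$, and $\E(\|f^0_\theta\|_\Theta+\|M^0_\theta\|_\Theta)^\iota<\infty$.
\item \textbf{Condition C2} (Identifiability). If $(f^0_\theta,M^0_\theta)=(f^0_{\theta_0},M^0_{\theta_0})$ a.s., then $\theta=\theta_0$.
\item \textbf{Condition C3} (Exponential forgetting). As $t\to\infty$,
\[
\E\big(\|\wh f^t_\theta-f^t_\theta\|_\Theta+\|\wh M^t_\theta-M^t_\theta\|_\Theta+\|f^{t*}_\theta-f^t_\theta\|_\Theta+\|M^{t*}_\theta-M^t_\theta\|_\Theta\big)^\iota=O(\rho^t).
\]
\end{itemize}
Condition C3 holds under the Lipschitz and contraction assumptions of \cite{BBD} when the Lipschitz coefficients decrease exponentially. Indeed, for $t\ge1$ we then have $\E|X_t-X_t^*|\le\sum_j\alpha_j\E|X_{t-j}-X^*_{t-j}|$, with $\sum_j\alpha_j\rho^{-j}\le1$ for some $\rho<1$, and induction applies.

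We use two assumptions on the noise.
\begin{itemize}
\item \textbf{Assumption N1.} The density $g$ is bounded and continuous at $0$, and $g(0)>0$.
\item \textbf{Assumption N2.} The density $g$ is absolutely continuous. With $\psi_1=-g'/g$ and $\psi_2(z)=1-z\psi_1(z)$, the numbers $I_i=\E\psi_i(\zeta_0)^2$, $i=1,2$, are finite.
\end{itemize}
We also put $\psi_3(z)=(1-|z|)/\tau$ and $I_3=\E\psi_3(\zeta_0)^2=1/\tau$.

\subsection{Assumptions replacing differentiability}

The effect of a change of parameter at date $t$ is the $\F_{t-1}$-measurable vector
\[
x_t(\theta)=\big(m_t(\theta),s_t(\theta)\big)=\Big(\frac{f^t_{\theta_0}-f^t_\theta}{M^t_{\theta_0}},\ \log\frac{M^t_\theta}{M^t_{\theta_0}}\Big).
\]
Let $A(h)=\diag(a_1(h),\dots,a_d(h))$ be defined for small $h>0$. Each $a_i$ is positive and nondecreasing, tends to $0$ at $0$, and satisfies $a_i(2h)=O(a_i(h))$. These functions may depend on $\theta_0$ and are not known to the statistician. Put
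\[
x_{t,h}(u)=\big(m_{t,h}(u),s_{t,h}(u)\big)=\big[x_t(\theta_0+A(h)u)\big]_2 .
\]
For a function $y$ on a box, let $\|y\|_\gamma=\sup|y|+\sup_{u\ne v}|y(u)-y(v)|/|u-v|^\gamma$. Let $H_t(h,T)$ be the norm $\|x_{t,h}\|_\gamma$ on $U_T=[-T,T]^d$.
\begin{itemize}
\item \textbf{Assumption H1} (Size of the increments). There are $\gamma,\kappa\in(0,1)$ such that, for every $T$, as $h\to0$,
\[
\E H_0(h,T)^2=O(h^2),\qquad \E H_0(h,T)^4=O(h^{2+\kappa}).
\]
\item \textbf{Assumption H2} (Limiting moments). There are functions $\Gamma_F,\Gamma_M$ on $\R^d$ and a vector $b$ such that, for all $u,v$, as $h\to0$,
\begin{gather*}
h^{-2}\E\big(m_{0,h}(u)-m_{0,h}(v)\big)^2\to\Gamma_F(u-v),\\
h^{-2}\E\big(s_{0,h}(u)-s_{0,h}(v)\big)^2\to\Gamma_M(u-v),\qquad h^{-1}\E s_{0,h}(u)\to b^\top u .
\end{gather*}
Moreover $\Gamma_F(u)+\Gamma_M(u)>0$ for $u\neq0$.
\end{itemize}
Both assumptions involve only expectations at a single date.

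\section{Limit distributions and efficiency of the estimators}\label{Main}

\subsection{Limit distributions and efficiency}

Let $A_n=A(n^{-1/2})$. A \emph{Gaussian field with variogram $\Gamma$} is a continuous centered Gaussian process $Z$ on $\R^d$ with $Z(0)=0$ and $\E(Z(u)-Z(v))^2=\Gamma(u-v)$. We begin with the QMLE.

\begin{theorem}\label{T1}
Assume C1--C3, H1, H2 and N1. Let $Z$ be a Gaussian field with variogram $\Gamma_F+\tau\Gamma_M$, and let
\[
W(u)=Z(u)+g(0)\Gamma_F(u)+\tfrac12\Gamma_M(u).
\]
Then $\wh\theta_n\to\theta_0$ a.s., the field $W$ has a.s.\ a unique minimizer, and
\[
A_n^{-1}(\wh\theta_n-\theta_0)\tod\argmin W .
\]
\end{theorem}

For the second estimator, define the efficient variogram
\begin{equation}\label{Gamma}
\Gamma_e(u)=I_1\Gamma_F(u)+I_2\big(\Gamma_M(u)-(b^\top u)^2\big)+I_3(b^\top u)^2 .
\end{equation}
Let $Z_e$ be a Gaussian field with this variogram, and put
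\[
W_e=Z_e+\tfrac12\Gamma_e,\qquad \pi(u)=\frac{e^{-W_e(u)}}{\int_{\R^d}e^{-W_e}},\qquad \xi=\int_{\R^d}u\,\pi(u)\,du .
\]

We state the next result under local changes of both $\theta$ and $g$. Let $\mathcal K$ be the space of even, smooth, compactly supported functions $k$ with $\E k(\zeta_0)=\E[|\zeta_0|k(\zeta_0)]=0$. For $v\in\R^d$ and $k\in\mathcal K$, define a law $\P_{n,v,k}$ of $(X_t)_{t\le n}$ as follows. The past $(X_t)_{t\le0}$ keeps its original law. The values $X_1,\dots,X_n$ follow \eqref{model} with parameter $\theta_{n,v}=\theta_0+A_nv$ and noise density $g\,(1+k/\sqrt n)$. For large $n$ this density satisfies the same assumptions as $g$. The case $(v,k)=(0,0)$ is the original stationary model.

\begin{theorem}\label{T2}
Assume C1--C3, H1, H2, N1 and N2. Then $\pi$ is well defined and $\E|\xi|^2<\infty$. For every $v\in\R^d$ and $k\in\mathcal K$:
\begin{enumerate}
\item under $\P_{n,v,k}$, we have $A_n^{-1}(\wt\theta_n-\theta_{n,v})\tod\xi$;
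\item for all $i\le d$ and $\alpha\in(0,1)$, we have $\P_{n,v,k}\big((\theta_{n,v})_i\in\mathcal I_{n,i}(\alpha)\big)\to1-\alpha$.
\end{enumerate}
\end{theorem}

The last theorem shows that the risk of $\wt\theta_n$ cannot be improved.

\begin{theorem}\label{T3}
Under the assumptions of Theorem \ref{T2}, every sequence of estimators $T_n$, even one using the whole of $(X_t)_{t\le n}$, satisfies for each $i\le d$
\begin{equation}\label{minimax}
\sup_{c,\,F}\ \liminf_{n\to\infty}\ \max_{(v,k)\in F}\ \E_{n,v,k}\Bigg[c\wedge\frac{(T_n-\theta_{n,v})_i^2}{a_i(n^{-1/2})^2}\Bigg]\ \ge\ \E\xi_i^2 .
\end{equation}
Here $c>0$, and $F$ runs over the finite subsets of $\R^d\times\mathcal K$. Equality holds for $T_n=\wt\theta_n$.
\end{theorem}

\subsection{Comments on these theorems}

Four lines of earlier work are closest to these results.
\begin{itemize}
\item The Laplacian QMLE is studied in \cite{BBD} for the class \eqref{model}, following the local analysis of least absolute deviations in \cite{DD}. It is studied in \cite{ZL} for ARMA-GARCH processes. In these papers the loss is not smooth, but the dynamics are. Theorem \ref{T1} allows both to be non-smooth. Limits given by the minimizer of a Gaussian field are familiar from \cite{KP}, where the drift is quadratic.

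\item Rates $n^{1/(1+2\delta)}$ and fractional Brownian limits for the location of a cusp go back to \cite{PR}. The optimality of Bayes estimators in such problems is due to Ibragimov and Khasminskii \cite{IK}; see \cite{DKKN} for a survey covering stochastic processes. That efficiency theory concerns a known likelihood and, typically, a scalar location. Here the noise density is unknown, the parameter is a vector with several rates, and the singularity may enter through infinitely many lags.

\item Semiparametric efficiency for smooth location-scale time series is established in \cite{DKW,DK}. The separation of the average log-scale from its fluctuations, seen in \eqref{Gamma}, comes from that theory. There the local log-likelihood is quadratic, and one Newton step reaches the bound. Here the limit experiment may be infinite-dimensional. The criterion \eqref{Lambda} reconstructs its whole efficient log-likelihood $-W_e$.

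\item Quasi-posterior intervals for locally quadratic criteria are studied in \cite{CH03}, and posterior intervals for parametric models with density jumps in \cite{CH04}. In Theorem \ref{T2} the likelihood is unknown and $\Pi_n$ need not be asymptotically Gaussian. Coverage follows from translation invariance, an idea of Pitman \cite{Pit}. The Gaussian change of measure that expresses this invariance is also used in \cite{DY}.
\end{itemize}
Our assumptions do not cover polynomially decreasing memory or discontinuous threshold models. The results hold at each parameter value and under its local alternatives; we do not claim uniformity over $\Theta$. Computing $\Pi_n$ requires numerical integration, and we report no simulations.

\subsection{Examples}

\noindent\textbf{1/ Differentiable models.} Suppose that C1--C3 hold and that $f^0_\theta,M^0_\theta$ are $C^1$ near $\theta_0$, with gradients bounded there by a random variable $L$ having a moment of order greater than $2$. Take $A(h)=h\,\mathrm{Id}$ and $\gamma=1/2$. Then $H_0(h,T)\le C\min(hL,(hL)^{1/2})$, which gives H1. Dominated convergence gives the limits in H2, with
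\begin{equation}\label{quad}
\Gamma_F(u)=\E\Big(\frac{u^\top\nabla f^0_{\theta_0}}{M^0_{\theta_0}}\Big)^2,\qquad
\Gamma_M(u)=\E\big(u^\top\nabla\log M^0_{\theta_0}\big)^2,\qquad b=\E\nabla\log M^0_{\theta_0}.
\end{equation}
Identify quadratic forms with their matrices, and suppose that $\Gamma_F+\Gamma_M$ is positive definite. Under N1, Theorem \ref{T1} gives the formula of \cite{BBD}:
\begin{equation}\label{sandwich}
\sqrt n(\wh\theta_n-\theta_0)\tod\mathcal N\Big(0,\ (\Gamma_M+2g(0)\Gamma_F)^{-1}(\tau\Gamma_M+\Gamma_F)(\Gamma_M+2g(0)\Gamma_F)^{-1}\Big).
\end{equation}
Under N2 as well, $\xi$ has law $\mathcal N(0,\Gamma_e^{-1})$.

\medskip\noindent\textbf{2/ ARMA-APARCH processes.} Let $L$ be the lag operator and $y_\pm=\max(\pm y,0)$. The model of \cite{DGE} can be written
\begin{equation}\label{aparch}
\begin{gathered}
P_\varphi(L)(X_t-\mu)=Q_\varphi(L)\eps_t,\qquad \eps_t=\sigma_t\zeta_t,\\
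\sigma_t^\delta=\omega+\sum_{i=1}^{p'}\big\{\alpha_i^+(\eps_{t-i})_+^\delta+\alpha_i^-(\eps_{t-i})_-^\delta\big\}+\sum_{j=1}^{q'}\beta_j\sigma_{t-j}^\delta .
\end{gathered}
\end{equation}
The polynomials $P_\varphi,Q_\varphi$ have constant term $1$ and degrees at most $p,q\ge0$, and $p',q'\ge1$. The parameter is $\theta=(\varphi,\lambda)$, where $\varphi$ consists of $\mu$ and the ARMA coefficients, and $\lambda=(\omega,\alpha^+,\alpha^-,\beta,\delta)$. Put $\mathcal A^\pm(z)=\sum_i\alpha_i^\pm z^i$ and $\mathcal B(z)=1-\sum_j\beta_jz^j$. We assume the following.
\begin{itemize}
\item[(a)] On $\Theta$, the polynomials $P_\varphi,Q_\varphi$ have no zero in the closed unit disc, all coordinates of $\lambda$ are positive, and $\sum_j\beta_j<1$.
\item[(b)] At $\theta_0$, the polynomials $P,Q$ are coprime, with $\deg P=p$ or $\deg Q=q$, and no zero is common to all three of $\mathcal A^+,\mathcal A^-,\mathcal B$.
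\item[(c)] At $\theta_0$, the process is a stationary causal solution of \eqref{aparch} with $\E\eps_0^2<\infty$.
\end{itemize}
Let $\eps_t(\varphi)=Q_\varphi^{-1}(L)P_\varphi(L)(X_t-\mu)$ and $\sum_{j\ge1}c_j^\pm z^j=\mathcal A^\pm(z)/\mathcal B(z)$. Then \eqref{model} holds with $f^t_\theta=X_t-\eps_t(\varphi)$ and
\begin{equation}\label{archinf}
(M^t_\theta)^\delta=\frac{\omega}{\mathcal B(1)}+\sum_{j\ge1}G_j\big(\eps_{t-j}(\varphi)\big),\qquad G_j(y)=c_j^+y_+^\delta+c_j^-y_-^\delta .
\end{equation}

The next quantities are evaluated at $\theta_0$. Let $\dot\eps_t=\nabla_\varphi\eps_t$, $\Delta_t=\nabla_\lambda\log M^t_\theta$ and $\Sigma=\E\Delta_0\Delta_0^\top$. Let $\sigma_j^\circ$ be the value of $\sigma_j$ obtained by setting $\zeta_0=0$ and keeping the other noise variables. For $\delta\le1/2$, define
\begin{equation}\label{V}
\mathcal V(u)=\frac{g(0)}{\delta^2}\sum_{j\ge1}J_j\,\E\Bigg[\Big(\frac{\sigma_0}{\sigma_j^\circ}\Big)^{2\delta}\,\Big|\frac{u^\top\dot\eps_0}{\sigma_0}\Big|^{1+2\delta}\Bigg],\qquad u\in\R^{1+p+q},
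\end{equation}
where $J_j=\int_\R(G_j(z+1)-G_j(z))^2dz$ if $\delta<1/2$, and $J_j=((c_j^+)^2+(c_j^-)^2)/4$ if $\delta=1/2$. Let $Z_{\mathcal V}$ be a Gaussian field with variogram $\mathcal V$. Finally, put
\[
r(h)=\begin{cases}h&\text{if }\delta_0>1/2,\\ h/\sqrt{\log(1/h)}&\text{if }\delta_0=1/2,\\ h^{2/(1+2\delta_0)}&\text{if }\delta_0<1/2,\end{cases}\qquad r_n=r(n^{-1/2}).
\]

\begin{proposition}\label{P}
Assume (a)--(c) and N1. For every $\delta_0>0$, Conditions C1--C3, H1 and H2 hold, with $a_i(h)=r(h)$ for the coordinates of $\varphi$ and $a_i(h)=h$ for those of $\lambda$. Moreover:
\begin{enumerate}
\item If $\delta_0>1/2$, then \eqref{sandwich} holds, the gradients in \eqref{quad} being computed term by term from \eqref{archinf}.
\item If $\delta_0\le1/2$, then, jointly and with independent limits,
\[
r_n^{-1}(\wh\varphi_n-\varphi_0)\tod\argmin\big\{\sqrt\tau\,Z_{\mathcal V}+\tfrac12\mathcal V\big\},\qquad
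\sqrt n(\wh\lambda_n-\lambda_0)\tod\mathcal N(0,\tau\Sigma^{-1}).
\]
\item If N2 also holds, Theorems \ref{T2} and \ref{T3} apply. When $\delta_0\le1/2$, the bound \eqref{minimax} for the coordinates of $\varphi$ remains valid with $g$ and $\lambda_0$ held fixed.
\end{enumerate}
\end{proposition}

At $\delta_0=1/2$ the function $\mathcal V$ is quadratic and the limit is Gaussian. For $\delta_0<1/2$, the restriction of $Z_{\mathcal V}$ to any line through the origin is a multiple of a fractional Brownian motion with Hurst index $\delta_0+1/2$. The estimator $\wt\theta_n$ and the intervals $\mathcal I_{n,i}(\alpha)$ require neither a choice between the three regimes nor an estimate of $\mathcal V$.

\section{Proofs}\label{Proofs}

The letters $c,C$ denote positive constants that may change from one occurrence to the next. We first prove a maximal inequality, which combines a martingale inequality in $L^p$ with the coupling and projection method of \cite{Wu}.

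\begin{lemma}\label{L1}
Let $Y_t=Y(\zeta_t,\zeta_{t-1},\dots)$ be random functions on a fixed box $U$, with $\E\|Y_0\|_\gamma^2\le\eta^2$.
\begin{enumerate}
\item If $\E[Y_t(u)\mid\F_{t-1}]=0$ for all $u$, then $\E\|\sum_{t=1}^nY_t\|_{\gamma/4}^2\le Cn\eta^2$.
\item If $\eta\le1/2$ and $\E\|Y_t-Y_t^*\|_\infty^2\le C_0\rho_0^t$ for all $t\ge0$, with $\rho_0<1$, then
\[
\E\Big\|\sum_{t=1}^n(Y_t-\E Y_t)\Big\|_\infty\le C\sqrt n\,\eta\log(1/\eta).
\]
\end{enumerate}
The constants depend only on $U,\gamma,C_0,\rho_0$.
\end{lemma}

\begin{proof}
Let $d'=\dim U$ and $p>12d'/\gamma$. Let $\mathbb B$ be the fractional Sobolev space with norm
\[
\|y\|_{\mathbb B}^p=\int_U|y|^p+\iint_{U^2}\frac{|y(u)-y(v)|^p}{|u-v|^{d'+p\gamma/3}}\,du\,dv .
\]
We have $c\|y\|_{\gamma/4}\le\|y\|_{\mathbb B}\le C\|y\|_{\gamma/2}$, the first inequality being the Sobolev embedding \cite[Theorem 8.2]{DPV}. The space $\mathbb B$ is isometric to a closed subspace of an $L^p$ space with $p\ge2$. Hence $\mathbb B$-valued martingale differences satisfy $\E\|\sum_te_t\|_{\mathbb B}^2\le C\sum_t\E\|e_t\|_{\mathbb B}^2$ \cite{Pin}. This proves part 1.

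For part 2, the interpolation inequality $\|y\|_{\gamma/2}^2\le C\|y\|_\infty\|y\|_\gamma$ gives
\[
\E\big\|\E[Y_j\mid\F_0]-\E Y_j\big\|_{\mathbb B}^2\le\E\|Y_j-Y_j^*\|_{\mathbb B}^2\le C\min(\eta^2,\rho_0^{j/2}).
\]
Write $Y_t-\E Y_t=\sum_{j\ge0}(\E[Y_t\mid\F_{t-j}]-\E[Y_t\mid\F_{t-j-1}])$. For fixed $j$ the summands are martingale differences in $t$. The expectation to be bounded is therefore at most $C\sqrt n\sum_j\min(\eta,\rho_0^{j/4})$, which gives the claim.
\end{proof}

Put $\bar x_t(\theta)=[x_t(\theta)]_2$. By C1,
\[
\|\bar x_t-\bar x_t^*\|_\Theta\le C\min\big\{1,\ (1+\|f^t_\theta\|_\Theta)(\|f^{t*}_\theta-f^t_\theta\|_\Theta+\|M^{t*}_\theta-M^t_\theta\|_\Theta)\big\}.
\]
By C3 and the Cauchy--Schwarz inequality, the second moment of the left side decreases exponentially. So the coupling hypothesis of Lemma \ref{L1} holds, uniformly in $h$, for Lipschitz functions of $(x_{t,h}(u),x_{t,h}(v))$. Also, H1 makes the left sides in H2 equicontinuous on each cube. Hence these limits are locally uniform, and $\Gamma_F,\Gamma_M$ are continuous.

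The next two lemmas assume C1, C3, H1 and H2. Fix $T$, and write $h_n=n^{-1/2}$, $H_t=H_t(h_n,T)$ and $x^n_t=(m^n_t,s^n_t)=x_{t,h_n}$. Sums over $t$ may run either over $\{1,\dots,n\}$ or over $\mathcal T_n$; the proofs are the same.

\begin{lemma}\label{L2}
\begin{enumerate}
\item We have $\sum_tH_t^2=O_\P(1)$ and $\sum_tH_t^4=O_\P(n^{-\kappa/2})$. In particular $\max_tH_t=o_\P(1)$.
\item Uniformly in $u,v\in U_T$, in probability,
\[
\sum_t(m^n_t(u)-m^n_t(v))^2\to\Gamma_F(u-v),\qquad \sum_t(s^n_t(u)-s^n_t(v))^2\to\Gamma_M(u-v),
\]
and $h_n\sum_ts^n_t(u)\to b^\top u$.
\item Let $\chi_1$ be odd and $\chi_2,\chi_3$ be even, all centered and square integrable under $g$, with $\chi_3$ possibly vector-valued. Then
\[
\sum_t\chi_1(\zeta_t)m^n_t(u),\qquad \sum_t\chi_2(\zeta_t)\big(s^n_t(u)-h_nb^\top u\big),\qquad h_n\sum_t\chi_3(\zeta_t)
\]
converge jointly in law, the first two in $C(U_T)$, to three independent limits. These are Gaussian fields with variograms $\E\chi_1(\zeta_0)^2\,\Gamma_F(u)$ and $\E\chi_2(\zeta_0)^2\,(\Gamma_M(u)-(b^\top u)^2)$, and a centered normal vector with the covariance of $\chi_3(\zeta_0)$.
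\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 follows from H1 and Markov's inequality. For part 2, apply Lemma \ref{L1}(2) to the squares with $\eta=Ch_n^{1+\kappa/2}$, and to $s^n_t$ with $\eta=Ch_n$, and use H2.

The sums in part 3 are martingales. Their conditional covariances converge to the stated limits by part 2 and by symmetry of $g$. The conditional Lindeberg condition follows from $\sum_tH_t^2=O_\P(1)$ and $\max_tH_t=o_\P(1)$. The martingale central limit theorem \cite[Corollary 3.1]{HH} gives finite-dimensional convergence, and Lemma \ref{L1}(1) gives tightness.
\end{proof}

We next control a fixed neighborhood of $\theta_0$. Let $\Theta_h=\theta_0+A(h)U_1$, and let $\Theta^0=\Theta_{h_0/2}$ for a small fixed $h_0$. For $\theta\in\Theta^0$, let $\nu_n(\theta)$ be the least $\nu\in\{1,2,4,\dots\}$ such that $\theta\in\Theta_{\nu h_n}$. The doubling property of the $a_i$ gives
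\begin{equation}\label{radius}
\nu_n(\theta_0+A_nu)\ge c|u|^c,\qquad a_i(h_n)\ge cn^{-C}.
\end{equation}
Below, the terms $O_\P(1)$ and $o_\P(1)$ are uniform in $\theta$.

\begin{lemma}\label{L3}
\begin{enumerate}
\item On $\Theta^0$, we have $c\nu_n(\theta)^2-O_\P(1)\le\sum_t|\bar x_t(\theta)|^2\le C\nu_n(\theta)^2+O_\P(1)$. Moreover $\Gamma_F(u)+\Gamma_M(u)\ge c|u|^c-C$.
\item Let $F(z,x,x')$ be Lipschitz in $(x,x')\in[-2,2]^4$ with constant $L(z)$. Suppose that $F(z,0,0)=0$ and $\E F(\zeta_0,x,x')=0$. Then
\[
\E\sup_{\theta\in\Theta^0,\,v\in U_T}\nu_n(\theta)^{-3/2}\Big|\sum_tF\big(\zeta_t,\bar x_t(\theta),x^n_t(v)\big)\Big|\le C\big(\E L(\zeta_0)^2\big)^{1/2}.
\]
\item If each summand in part 2 is multiplied by $G(x^n_t(v))$, where $G$ is a fixed Lipschitz function with $G(0)=0$, the bound holds with an additional factor $n^{-\kappa/8}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\nu=\nu_n(\theta)\ge2$, and let $h=\nu h_n$. Then $u=A(h)^{-1}(\theta-\theta_0)$ lies in $U_1$ and satisfies $|u|\ge c$. By H1 and the locally uniform convergence in H2, for small $h_0$,
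\[
c\big(\nu_n(\theta)^2-1\big)\le n\,\E|\bar x_0(\theta)|^2\le C\nu_n(\theta)^2\qquad\text{on }\Theta^0 .
\]
With \eqref{radius}, this gives the growth of $\Gamma_F+\Gamma_M$. Lemma \ref{L1}(2), with $\eta=Ch^{1+\kappa/2}$, gives
\[
\E\sup_{\Theta_h}\Big|\sum_t\big(|\bar x_t|^2-\E|\bar x_t|^2\big)\Big|\le C\sqrt n\,h=C\nu .
\]
Divide by $\nu^{3/2}$ and sum over dyadic $\nu$. The centered sum is thus $O_\P(1)\nu_n(\theta)^{3/2}$, and Young's inequality completes part 1.

For part 2, view the summands as functions on $U_1\times U_T$. Their H\"older norms are at most $CL(\zeta_t)(H_t(h,1)+H_t)$, and the last factor is independent of $\zeta_t$ with $L^2$ norm $O(h)$. Apply Lemma \ref{L1}(1) and sum over $\nu$ as before. In part 3 that factor becomes $(H_t(h,1)+H_t)H_t$. Its $L^2$ norm is at most $C(hh_n)^{1/2+\kappa/4}\le Chn^{-\kappa/8}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
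For $x=(m,s)$, let $\ell(z,x)=s+e^{-s}|z+m|-|z|$. Then $q_t(\theta)-q_t(\theta_0)=\ell(\zeta_t,x_t(\theta))$, and
\[
\mathcal L(x):=\E\ell(\zeta_0,x)=s+e^{-s}-1+2e^{-s}\int_0^{|m|}(|m|-z)g(z)\,dz .
\]
By N1, $\mathcal L(x)>0$ for $x\ne0$, and $\mathcal L(x)=g(0)m^2+s^2/2+o(|x|^2)$ at $0$. In particular $\mathcal L(x)\ge c|x|^2$ on $[-2,2]^2$.

\smallskip\noindent\emph{1/ Consistency.} We have
\begin{equation}\label{init}
\|\wh q_t-q_t\|_\Theta\le C(1+|X_t|+\|f^t_\theta\|_\Theta)\big(\|\wh f^t_\theta-f^t_\theta\|_\Theta+\|\wh M^t_\theta-M^t_\theta\|_\Theta\big).
\end{equation}
By C1 and C3, the moment of order $\iota/2$ of the right side decreases exponentially. So the series $\sum_t(\wh q_t-q_t)$ of continuous functions converges uniformly, a.s.

The function $q_t$ is continuous and bounded below by $\log\underline M$. By C2, $\E q_0(\theta_0)<\E q_0(\theta)\le\infty$ for $\theta\ne\theta_0$. By monotone convergence, each $\theta\ne\theta_0$ has a neighborhood $V$ with $\E\inf_Vq_0>\E q_0(\theta_0)$. The complement in $\Theta$ of an open neighborhood of $\theta_0$ is covered by finitely many such $V$. The ergodic theorem then gives $\wh\theta_n\to\theta_0$ a.s.

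\smallskip\noindent\emph{2/ Rate.} Apply Lemma \ref{L3}, with $F=\ell-\mathcal L$ and $L(z)=C(1+|z|)$. On $\Theta^0$ this gives
\begin{equation}\label{clipped}
\sum_t\ell(\zeta_t,\bar x_t(\theta))\ge c\nu_n(\theta)^2-O_\P(1).
\end{equation}
To remove the truncation, note that $\ell(\zeta_t,x_t(\theta))\ge-\log(M^t_{\theta_0}/\underline M)-|\zeta_t|$. Hence, on $\Theta_h$,
\[
\sum_t\big\{\ell(\zeta_t,\bar x_t(\theta))-\ell(\zeta_t,x_t(\theta))\big\}\le N_n(h):=C\sum_t\Big(1+|\zeta_t|+\log\frac{M^t_{\theta_0}}{\underline M}\Big)\1_{H_t(h,1)\ge1}.
\]
The logarithm has moments of all orders, so H1 and H\"older's inequality give $\E N_n(h)\le Cnh^{2+\kappa/2}$. For any small $\eta>0$, the maximum of $N_n(h)/(nh^2)$ over $h=2^jh_n\le\eta$ therefore has expectation at most $C\eta^{\kappa/2}$. By consistency, $N_n(\nu_n(\wh\theta_n)h_n)=o_\P(1)\nu_n(\wh\theta_n)^2$.

Step 1 and the definition of $\wh\theta_n$ give $\sum_t\ell(\zeta_t,x_t(\wh\theta_n))\le O_\P(1)$. With \eqref{clipped}, this yields $\nu_n(\wh\theta_n)=O_\P(1)$. Thus $\wh u:=A_n^{-1}(\wh\theta_n-\theta_0)=O_\P(1)$.

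\smallskip\noindent\emph{3/ Local limit.} By the uniform convergence in step 1 and by Lemma \ref{L2}(1), uniformly on $U_T$,
\[
\sum_t\big\{\wh q_t(\theta_0+A_nu)-\wh q_t(\theta_0)\big\}=W_n(u)+o_\P(1),\qquad W_n(u):=\sum_t\ell(\zeta_t,x^n_t(u)).
\]
Write $\ell(z,x)=m\sgn z+s(1-|z|)+R(z,x)$, so that $\E R(\zeta_0,x)=\mathcal L(x)$. On $\{x\in[-2,2]^2:|x|\le H\}$, the function $R(z,\cdot)$ has Lipschitz constant at most $C((1+|z|)H+\1_{|z|\le H})$. As $g$ is bounded,
\[
\E\|R(\zeta_t,x^n_t)\|_\gamma^2\le C\,\E(H_t^4+H_t^3)=o(1/n).
\]
By Lemma \ref{L1}(1), we may replace $R(\zeta_t,x^n_t)$ with $\mathcal L(x^n_t)$ in $W_n$. Lemma \ref{L2}, with $\chi_1=\sgn$ and $\chi_2=\chi_3=1-|\cdot|$, now gives $W_n\to W$ in law in $C(U_T)$, for every $T$.

By \eqref{radius} and \eqref{clipped}, $W_n(u)\ge c|u|^c-O_\P(1)$, with a bound that does not depend on $T$. The portmanteau theorem shows that $W(u)\to\infty$ a.s.\ as $|u|\to\infty$. A continuous Gaussian process on $\R^d$ whose increments have positive variance a.s.\ has at most one minimizer \cite[Lemma 2.6]{KP}. Since $\wh u$ is tight, the argmax theorem \cite[Theorem 3.2.2]{VW} completes the proof.
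\end{proof}

The main step towards Theorem \ref{T2} is to show that $\Lambda_n$ approximates $W_e$. Define
\[
Z_{e,n}(u)=\sum_{t=1}^n\Big\{\psi_1(\zeta_t)m^n_t(u)+\psi_2(\zeta_t)\big(s^n_t(u)-h_nb^\top u\big)+\psi_3(\zeta_t)h_nb^\top u\Big\}.
\]
Under N2, integration by parts gives, for $i=1,2$,
\begin{equation}\label{ibp}
\E\psi_i(\zeta_0)=0,\qquad \E D_i\phi_j(\zeta_0)=\E[\phi_j(\zeta_0)\psi_i(\zeta_0)],\qquad \E[|\zeta_0|\psi_2(\zeta_0)]=-1 .
\end{equation}
The $I_i$ are positive, $\psi_1$ is odd, and $\psi_2,\psi_3$ are even. By Lemma \ref{L2}, $Z_{e,n}\to Z_e$ in law on every cube.

\begin{lemma}\label{L4}
Let $p_n(u)=\exp\{\Lambda_n(\theta_0)-\Lambda_n(\theta_0+A_nu)\}$ if $\theta_0+A_nu\in\Theta$, and $p_n(u)=0$ otherwise. Under the assumptions of Theorem \ref{T2},
\[
-\log p_n=Z_{e,n}+\tfrac12\Gamma_e+o_\P(1)\ \text{ uniformly on cubes},\qquad \sup_up_n(u)\,e^{c|u|^c}=O_\P(1).
\]
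\end{lemma}

\begin{proof}
\emph{1/ Reductions.} All sums run over $\mathcal T_n$. The omitted terms contribute $o_\P(1)$ to $Z_{e,n}$ and $W_n$ on cubes, since the supremum of each has expectation $O(h_n)$. The sum over $\mathcal T_n$ of the right side of \eqref{init} is $O_\P(n^{-a})$ for every $a$. Replacing $\wh f,\wh M$ with $f,M$ in the residuals and displacements therefore changes $\Lambda_n$ by $o_\P(1)$ uniformly, and we make this replacement.

Since $\wh u$ is tight, it suffices to work, for each fixed $T$, on the event where $\wh u\in U_T$ and $\max_tH_t\le1/10$. Put $\check x_t=(\check m_t,\check s_t)=x_t(\wh\theta_n)=x^n_t(\wh u)$ and $\wh x_t=(\wh m_t,\wh s_t)$. On this event,
\[
\wh\zeta_t=e^{-\check s_t}(\zeta_t+\check m_t),\qquad \wh x_t(\theta)=\Xi(\bar x_t(\theta),\check x_t),
\]
where $\Xi((m,s),(m',s'))=([e^{-s'}(m-m')]_1,[s-s']_1)$ is Lipschitz on $[-2,2]^4$. In particular,
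\begin{equation}\label{close}
\big|\wh x_t(\theta)-[x_t(\theta)]_1\big|\le CH_t .
\end{equation}
Let $Q_n(\theta)=\sum_t|\wh x_t(\theta)|^2=\sum_{i,t}y_{t,i}(\theta)^2$. Lemma \ref{L3}(1) gives
\begin{equation}\label{Qn}
c\nu_n^2-O_\P(1)\le Q_n\le C\nu_n^2+O_\P(1)\qquad\text{on }\Theta^0 .
\end{equation}

\smallskip\noindent\emph{2/ The estimated scores.} Fix $i\in\{1,2\}$, and write $\Phi=\Phi_i$ and $\wh c=\wh c_i$. Define $c_n$ like $\wh c$, with expectations under $g$ in place of averages. By \eqref{ibp}, $c_n$ minimizes
\[
a\mapsto\E\big(a^\top\Phi(\zeta_0)-\psi_i(\zeta_0)\big)^2+|a|^2/K .
\]
The $\phi_j$ span a dense subspace of $L^2(g)$. Indeed, if $\psi$ is orthogonal to all of them, the Fourier transform of $\psi(z)g(z)e^{-z^2}$ is entire and has all its derivatives zero at $0$. Taking parity into account, we get $c_n^\top\Phi\to\psi_i$ in $L^2(g)$, and $|c_n|^2\le KI_i$.

The normalization of the $\phi_j$ implies that replacing $\zeta_t$ with $\wh\zeta_t$ changes each entry of $\Phi$, $\Phi\Phi^\top$ and $D_i\Phi$ by at most $CH_t$. The inverse matrices have norm at most $K$. Hence $|\wh c-c_n|=O_\P(K^Cn^{-1/2})$. It follows that
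\begin{equation}\label{scores}
\big\langle(\wh\psi_i(\wh\zeta)-\psi_i(\zeta))^2\big\rangle=o_\P(1),\qquad \wh I_i=I_i+o_\P(1).
\end{equation}
These relations also hold for $i=3$, because $|\wh\zeta_t-\zeta_t|\le C(1+|\zeta_t|)H_t$.

\smallskip\noindent\emph{3/ Removing the estimated scores.} Put $\check x_{t,1}=\check m_t$ and $\check x_{t,2}=\check x_{t,3}=\check s_t$. We claim that, on $\Theta^0$,
\begin{equation}\label{reduced}
\Lambda_n=\sum_{i=1}^3\sum_t\Big\{\big(\psi_i(\zeta_t)+I_i\check x_{t,i}\big)y_{t,i}+\tfrac12I_iy_{t,i}^2\Big\}+o_\P(1)\,\nu_n^2 .
\end{equation}
The quadratic terms are handled by \eqref{Qn} and \eqref{scores}. For the linear terms, first let $i\in\{1,2\}$. Taylor's formula gives, entry by entry,
\[
\Phi(\wh\zeta_t)=\Phi(\zeta_t)+D_1\Phi(\zeta_t)\check m_t+D_2\Phi(\zeta_t)\check s_t+O(H_t^2).
\]
By parity, $\E D_{3-i}\Phi(\zeta_0)=0$. Let a superscript $0$ denote centering under $g$. Then
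\[
\wh\psi_i(\wh\zeta_t)=\wh c^{\,\top}\E\Phi(\zeta_0)+\psi_i(\zeta_t)+I_i\check x_{t,i}+e_t,\qquad e_t=e_{t,1}+e_{t,2}+e_{t,3}+e_{t,4},
\]
where
\begin{align*}
e_{t,1}&=c_n^\top\Phi^0(\zeta_t)-\psi_i(\zeta_t),\\
e_{t,2}&=(\wh c-c_n)^\top\Phi^0(\zeta_t),\\
e_{t,3}&=\wh c^{\,\top}\big\{(D_1\Phi)^0(\zeta_t)\,\check m_t+(D_2\Phi)^0(\zeta_t)\,\check s_t\big\},\\
e_{t,4}&=\big(\wh c^{\,\top}\E D_i\Phi(\zeta_0)-I_i\big)\check x_{t,i}+O_\P(K^C)H_t^2 .
\end{align*}
The constant $\wh c^{\,\top}\E\Phi(\zeta_0)$ does not contribute to $\Lambda_n$. It vanishes for $i=1$, and it multiplies $\sum_ty_{t,2}=0$ for $i=2$.

Apply Lemma \ref{L3}(2) to $e_{t,1}$, whose variance tends to zero. Apply Lemma \ref{L3}(2) and (3), respectively, to each of the $K$ entries in $e_{t,2}$ and $e_{t,3}$. This gives
\[
\Big|\sum_t(e_{t,1}+e_{t,2}+e_{t,3})\,\wh x_t(\theta)\Big|\le\big\{o_\P(1)+O_\P(K^Cn^{-1/2})+O_\P(K^Cn^{-\kappa/8})\big\}\,\nu_n(\theta)^{3/2}.
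\]
By \eqref{ibp}, step 2 and Lemma \ref{L2}(1), $\sum_te_{t,4}^2=o_\P(1)$. So $|\sum_te_{t,4}\wh x_t|\le o_\P(1)Q_n^{1/2}$.

It remains to treat the terms containing $\langle\wh s\rangle$, for which $|\langle\wh s\rangle|\le C(Q_n/n)^{1/2}$. The sums over $t$ of $e_{t,1}$ and $e_{t,4}$ are $o_\P(\sqrt n)$. Those of $e_{t,2}$ and $e_{t,3}$ are $O_\P(K^C)$, the latter by Lemma \ref{L3}(2). Hence $\langle\wh s\rangle\sum_te_t=o_\P(1)Q_n^{1/2}$. For $i=3$, the definition of $\ell$ gives
\[
\sum_t(1-|\wh\zeta_t|)=\sum_t(1-|\zeta_t|+\check s_t)-\sum_t\ell(\zeta_t,\check x_t).
\]
The last sum equals $W_n(\wh u)+o_\P(1)=O_\P(1)$, and the one before it is $O_\P(\sqrt n)$. Therefore $\sum_t\wh\psi_3(\wh\zeta_t)=\sum_t(\psi_3(\zeta_t)+I_3\check s_t)+o_\P(\sqrt n)$. This proves \eqref{reduced}.

\smallskip\noindent\emph{4/ The local expansion.} Let $\theta=\theta_0+A_nu$ with $u\in U_T$. Then $\nu_n(\theta)$ is bounded and no truncation is active, so
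\[
\wh m_t=e^{-\check s_t}(m^n_t(u)-\check m_t),\qquad \wh s_t=s^n_t(u)-\check s_t .
\]
Removing the factor $e^{-\check s_t}$ changes \eqref{reduced} by $o_\P(1)$. For the term containing $\psi_1$ this is Lemma \ref{L3}(3), and for the others it follows from $\sum_tH_t^3=o_\P(1)$.

After this change, $y_t=z_t(u)-z_t(\wh u)$, where $z_t=(m^n_t,\ s^n_t-\langle s^n\rangle,\ \langle s^n\rangle)$. We may replace $\check x_{t,i}$ with $z_{t,i}(\wh u)$ in \eqref{reduced}, since $y_{t,2}$ sums to zero and $y_{t,3}$ does not depend on $t$. Completing the square gives $\Lambda_n(\theta)=B_n(u)-B_n(\wh u)+o_\P(1)$, where
\[
B_n=\sum_{i,t}\big\{\psi_i(\zeta_t)z_{t,i}+\tfrac12I_iz_{t,i}^2\big\}=Z_{e,n}+\tfrac12\Gamma_e+o_\P(1)
\]
by Lemma \ref{L2}(2). This proves the first assertion, and shows that $\Lambda_n(\theta_0)=O_\P(1)$.

\smallskip\noindent\emph{5/ The tails.} The quadratic part of \eqref{reduced} is at least $cQ_n$. By Lemma \ref{L3}(2) and the Cauchy--Schwarz inequality, its linear part is $O_\P(1)(\nu_n^{3/2}+Q_n^{1/2})$. With \eqref{Qn}, we get $\Lambda_n\ge c\nu_n^2-O_\P(1)$ on $\Theta^0$.

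By \eqref{close}, \eqref{scores} and the ergodic theorem in $C(\Theta)$, the function $\Lambda_n/n$ converges uniformly, in probability, to
\[
\tfrac12\Big\{I_1\E[m_0(\theta)]_1^2+I_2\Var[s_0(\theta)]_1+I_3\big(\E[s_0(\theta)]_1\big)^2\Big\}.
\]
This limit is continuous and, by C2, vanishes only at $\theta_0$. So $\Lambda_n\ge cn$ outside $\Theta^0$ with probability tending to one. The two bounds in \eqref{radius} now give the second assertion.
\end{proof}

\begin{lemma}\label{L5}
Under the assumptions of Theorem \ref{T2}, $\pi$ is well defined and $\E\int|u|^2\pi(u)\,du<\infty$. For every measurable functional $\Psi\ge0$ and every $v$,
\begin{gather}
\E\big[e^{-W_e(v)}\,\Psi(\pi(v+\cdot))\big]=\E\Psi(\pi),\label{tilt}\\
\E\int\Psi(\pi(v+\cdot))\,\pi(v)\,dv=\E\Psi(\pi).\label{pitman}
\end{gather}
\end{lemma}

\begin{proof}
Lemma \ref{L4} and the portmanteau theorem show that $W_e(u)-c|u|^c$ is a.s.\ bounded below. So $\pi$ is well defined. Its mass on $v+U_1$ is at most $1$ and at most $\exp(\sup_{U_1}W_e-\inf_{v+U_1}W_e)$, hence at most the fourth root of the latter. Since $\Gamma_e^{1/2}$ is subadditive,
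\[
\inf_{v+U_1}W_e\ge W_e(v)-\sup_{u\in U_1}|Z_e(v+u)-Z_e(v)|-C\big(1+\Gamma_e(v)^{1/2}\big).
\]
The law of this supremum does not depend on $v$, and suprema of continuous Gaussian processes on $U_1$ have all exponential moments. As $\E e^{-W_e(v)/2}=e^{-\Gamma_e(v)/8}$, the Cauchy--Schwarz inequality gives
\[
\E\int_{v+U_1}\pi\le C\exp\big(-\Gamma_e(v)/16+C\Gamma_e(v)^{1/2}\big).
\]
Now $\Gamma_e\ge c(\Gamma_F+\Gamma_M)$, so Lemma \ref{L3}(1) gives the moment bound.

Under the probability $e^{-W_e(v)}d\P$, the field $Z_e$ keeps its covariance and has mean $-\frac12(\Gamma_e(u)+\Gamma_e(v)-\Gamma_e(u-v))$. Thus $W_e(v+\cdot)-W_e(v)$ has the law that $W_e$ has under $\P$. This proves \eqref{tilt}.

Apply \eqref{tilt} to the functional $\Psi(\pi)\pi(-v)$, and use $e^{-W_e(v)}\pi(0)=\pi(v)$. We get $\E[\pi(v)\Psi(\pi(v+\cdot))]=\E[\Psi(\pi)\pi(-v)]$. Integration over $v$ gives \eqref{pitman}.
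\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
\emph{1/ Likelihood ratios.} Fix $(v,k)$, and let
\[
p(z;m,s,\eta)=e^{-s}\,\big(g\,(1+\eta k)\big)\big(e^{-s}(z+m)\big).
\]
The absolutely continuous part of $\P_{n,v,k}$ has $\P$-density $L_{n,v,k}=\prod_{t=1}^np(\zeta_t;\vartheta_t)/g(\zeta_t)$, where $\vartheta_t=(x_t(\theta_{n,v}),h_n)$.

A location-scale family with an absolutely continuous density and finite $I_1,I_2$ is differentiable in quadratic mean \cite{BKRW}. As $k$ is bounded, so is $p$ at $0$, with score $S=(-\psi_1,-\psi_2,k)^\top$. The $\vartheta_t$ are predictable. By Lemma \ref{L2}, $\max_t|\vartheta_t|=o_\P(1)$, $\sum_t|\vartheta_t|^2=O_\P(1)$, and the conditional variance of $\sum_t\vartheta_t^\top S(\zeta_t)$ converges to a constant $\varsigma^2$.

Put $V_t=2(\sqrt{p(\zeta_t;\vartheta_t)/g(\zeta_t)}-1)$. Differentiability in quadratic mean gives
\[
\sum_t\E\big[(V_t-\vartheta_t^\top S(\zeta_t))^2\mid\F_{t-1}\big]=o_\P(1),\qquad \sum_t\E[V_t\mid\F_{t-1}]=-\varsigma^2/4+o_\P(1).
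\]
By Lenglart's inequality, $\sum_tV_t=\sum_t\vartheta_t^\top S(\zeta_t)-\varsigma^2/4+o_\P(1)$. With the conditional Lindeberg condition, we also get $\sum_tV_t^2=\varsigma^2+o_\P(1)$ and $\max_t|V_t|=o_\P(1)$. Expanding $2\log(1+V_t/2)$ yields
\[
\log L_{n,v,k}=-Z_{e,n}(v)+h_n\sum_t\big(k-(b^\top v)\chi\big)(\zeta_t)-\varsigma^2/2+o_\P(1),\qquad \chi:=\psi_2-\psi_3 .
\]
By \eqref{ibp}, $\chi$ is even and orthogonal in $L^2(g)$ to $1$ and $|z|$. The same is true of $k$, so both are orthogonal to $\psi_3$. Lemma \ref{L2}(3) therefore gives, jointly with $Z_{e,n}\to Z_e$,
\begin{equation}\label{LR}
\log L_{n,v,k}\tod-W_e(v)+N-\tfrac12\Var N .
\end{equation}
Here $N$ is centered normal, independent of $Z_e$, with variance $\|k-(b^\top v)\chi\|^2_{L^2(g)}$. The convergence is also joint over finitely many pairs $(v,k)$.

\smallskip\noindent\emph{2/ Convergence of $\Pi_n$.} By \eqref{LR} and Le Cam's first lemma \cite[Chapter 6]{vdV}, $\P_{n,v,k}$ is contiguous to $\P$. So Lemma \ref{L4} holds under $\P_{n,v,k}$. By Le Cam's third lemma, the limit law of $Z_{e,n}+\Gamma_e/2$ under $\P_{n,v,k}$ is that of $W_e$ under $e^{-W_e(v)}d\P$.

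Let $\pi_n=p_n/\int p_n$, which is the density of $A_n^{-1}(\theta-\theta_0)$ under $\Pi_n$. The two assertions of Lemma \ref{L4}, together with \eqref{tilt}, show that under $\P_{n,v,k}$
\[
\pi_n(v+\cdot)\tod\pi\qquad\text{in }L^1\big((1+|u|)\,du\big).
\]
Taking means proves part 1. We also obtain
\[
\Pi_n\big(\theta_i\le(\theta_{n,v})_i\big)\tod Y:=\int_{u_i\le0}\pi(u)\,du .
\]
For $a\in(0,1)$, apply \eqref{pitman} with $\Psi(\pi)=\1\{\int_{u_i\le0}\pi\le a\}$. The $i$-th marginal of $\pi$ has a continuous distribution function, so the inner integral on the left of \eqref{pitman} equals $a$. Thus $Y$ is uniform on $[0,1]$, which proves part 2.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Equality for $\wt\theta_n$ follows from Theorem \ref{T2}. For the lower bound, fix $c$ and let $w(y)=c\wedge y^2$. Let $\mathcal G$ be a regular finite grid in $U_T$, let $k\in\mathcal K$, and take $F=\{(v,(b^\top v)k):v\in\mathcal G\}$. The maximum risk over $F$ is at least the average risk, which is at least
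\[
\E\inf_{a\in\R}\frac1{|\mathcal G|}\sum_{v\in\mathcal G}w(a-v_i)\,L_{n,v,(b^\top v)k}.
\]
The space $\mathcal K$ is dense among the even functions of $L^2(g)$ orthogonal to $1$ and $|z|$, so $k$ can be chosen arbitrarily close to $\chi$. Let $n\to\infty$ using \eqref{LR}, then let $k\to\chi$, and then let the mesh of $\mathcal G$ tend to zero. By Fatou's lemma at each step, the left side of \eqref{minimax} is at least
\[
\frac1{|U_T|}\,\E\inf_a\int_{U_T}w(a-v_i)e^{-W_e(v)}\,dv .
\]
For a set $U$ of positive measure, put $\mathcal R(\pi,U)=\inf_a\int_Uw(a-u_i)\pi(u)\,du\big/\int_U\pi$. By \eqref{tilt}, the last display equals
\[
\frac1{|U_T|}\int_{U_T}\E\big[e^{-W_e(v)}\mathcal R(\pi,U_T)\big]\,dv=\frac1{|U_T|}\int_{U_T}\E\,\mathcal R(\pi,U_T-v)\,dv .
\]
Since $|\mathcal R(\pi,U)-\mathcal R(\pi,\R^d)|\le c\int_{U^c}\pi$, this tends to $\E\mathcal R(\pi,\R^d)$ as $T\to\infty$.

Finally let $c\to\infty$. The minimizing values of $a$ stay bounded, so by Fatou's lemma $\mathcal R(\pi,\R^d)$ increases to $\int(u_i-\xi_i)^2\pi(u)\,du$. By \eqref{pitman} with $\Psi(\pi)=\xi_i^2$, the expectation of this integral is $\E\xi_i^2$.
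\end{proof}

\begin{proof}[Proof of Proposition \ref{P}]
\emph{1/ Conditions C1 and C3.} Let $\bar\delta$ be the largest power in $\Theta$. Choose $\rho<1$ so close to $1$ that, uniformly on $\Theta$, $c_j^\pm\le C\rho^{(\bar\delta+3)j}$ and the coefficients of $P_\varphi/Q_\varphi$ and $P_\varphi Q_{\varphi_0}/(Q_\varphi P_{\varphi_0})$, with their gradients, are $O(\rho^j)$. Put
\[
S_t=2+\sum_{j\ge1}\rho^j|\eps_{t-j}|,
\]
which is square integrable. The difference $\eps_t(\varphi)-\eps_t$ is $\F_{t-1}$-measurable, and
\begin{equation}\label{St}
|\nabla\eps_t(\varphi)|\le CS_t,\qquad |\eps_{t-j}(\varphi)|+|\nabla\eps_{t-j}(\varphi)|\le C\rho^{-j}S_t\quad(j\ge1).
\end{equation}
Condition C1 follows from \eqref{archinf}.

On $\{|y|\le Y\}$, with $Y\ge1$, the functions $y_\pm^\delta$ and $y_\pm^\delta\log|y|$ are H\"older in $(y,\delta)$, with a fixed exponent and constant $CY^{\bar\delta+1}$. For sequences $x,x'$ and $\|x\|=\sum_j\rho^j|x_j|$, it follows that
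\[
\|f_\theta(x)-f_\theta(x')\|_\Theta+\|M_\theta(x)-M_\theta(x')\|_\Theta\le C(1+\|x\|+\|x'\|)^C\|x-x'\|^c .
\]
For C3 it therefore suffices that a moment of $|\eps_t-\eps_t^*|$ of some positive order decrease exponentially. The volatility equation is an affine recursion driven by i.i.d.\ nonnegative matrices, and the existence of a stationary solution implies that their top Lyapunov exponent is negative \cite{BP,PWT}. These matrices have a finite moment of positive order. So for some $j$ and small $\iota$, the norm of a product of $j$ of them has $\iota$-th moment less than $1$, as in \cite{BHK}. Submultiplicativity gives the required decrease.

\smallskip\noindent\emph{2/ Identifiability.} The argument parallels the case without a mean \cite{HZ}. Since $g>0$ near zero, a continuous identity in $\eps_t$ with $\F_{t-1}$-measurable coefficients that holds a.s.\ holds for all values of $\eps_t$ near zero. Suppose that a linear combination of the $\eps_{t-j}$, or of the $(\eps_{t-j})^\delta_\pm$, is a.s.\ constant. Considering its first nonzero lag shows that all its coefficients vanish.

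If $f^t_\theta=f^t_{\theta_0}$ a.s., we get $P_\varphi Q_{\varphi_0}=Q_\varphi P_{\varphi_0}$ and $\mu=\mu_0$, so $\varphi=\varphi_0$ by (b). As $y=\eps_{t-1}\downarrow0$, the increment of $M^t_\theta$ from $y=0$ has exact order $y^\delta$. So $M^t_\theta=M^t_{\theta_0}$ a.s.\ forces $\delta=\delta_0$, and then the equality of all coefficients in \eqref{archinf}. By (b), $\lambda=\lambda_0$. This proves C2.

We also need the infinitesimal version:
\begin{equation}\label{nondeg}
u_1^\top\dot\eps_t=0\text{ a.s.}\ \Rightarrow\ u_1=0,\qquad u_2^\top\Delta_t=0\text{ a.s.}\ \Rightarrow\ u_2=0 .
\end{equation}
Denote by a dot the derivative of a polynomial in the given direction. The first hypothesis gives $\dot PQ=\dot QP$ and a zero $\mu$-coordinate. Since $\dot P(0)=\dot Q(0)=0$, (b) gives $u_1=0$.

For the second, put $v_t=(M^t_\theta)^\delta$, and let $u_\delta$ be the $\delta$-coordinate of $u_2$. The hypothesis reads $u_2^\top\nabla_\lambda v_t=(u_\delta/\delta)v_t\log v_t$. As $y=\eps_{t-1}\downarrow0$, the left side is a constant plus $u_\delta c_1^+y^\delta\log y+O(y^\delta)$. The right side is a constant plus $O(y^\delta)$. Hence $u_\delta=0$. Then $\dot{\mathcal A}^\pm\mathcal B=\mathcal A^\pm\dot{\mathcal B}$, so $\mathcal B$ divides $\dot{\mathcal B}$ by (b). As $\deg\mathcal B=q'$ and $\dot{\mathcal B}(0)=0$, we get $\dot{\mathcal B}=0$, and then $u_2=0$.

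\smallskip\noindent\emph{3/ Dependence on $\lambda$.} Each $c_j^\pm$ is a polynomial of degree at most $j$, with nonnegative coefficients, in variables bounded away from zero. Its first and second derivatives are therefore bounded by $Cjc_j^\pm$ and $Cj^2c_j^\pm$. With \eqref{St},
\[
|\nabla_\lambda v_t|\le C+C\sum_j(j+\log S_t)\,G_j(\eps_{t-j}(\varphi)).
\]
Since $G_j(\eps_{t-j}(\varphi))\le C\rho^{3j}S_t^{\bar\delta}$, the terms with $j>C\log S_t$ have a bounded sum. The others contribute at most $Cv_t\log S_t$. Hence $|\nabla_\lambda\log M^t_\theta|\le C\log S_t$ near $\theta_0$.

By step 1, $\log M^t_\theta$ and $\nabla_\lambda\log M^t_\theta$ are H\"older in $\theta$ near $\theta_0$, with a fixed exponent and constant $CS_t^C$. Interpolate these bounds with the supremum bounds. For small enough $\gamma>0$, on a neighborhood of $\theta_0$,
\begin{equation}\label{crude}
\|\nabla_\lambda\log M^t_\theta\|_\gamma\le CS_t^{1/2},\qquad \|[s_t]_2\|_\gamma\le CS_t^{1/4}.
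\end{equation}
From now on $\delta=\delta_0$, $r=r(h)\le h$ and $u=(u_1,u_2)\in U_T$. Write
\[
s_t(\theta_0+A(h)u)=s_t(\varphi_0+ru_1,\lambda_0)+s_t^\lambda(u).
\]
Integrating $\nabla_\lambda\log M^t_\theta$ along a segment gives
\begin{equation}\label{slambda}
\|s^\lambda_t\|_\infty\le Ch\log S_t,\qquad \|s^\lambda_t\|_\gamma\le ChS_t^{1/2},\qquad |s^\lambda_t(u)-hu_2^\top\Delta_t|\le Ch^{1+\gamma}S_t^{1/2}.
\end{equation}

\smallskip\noindent\emph{4/ Dependence on $\varphi$.} Put $D_t=S_t/\sigma_t^{1/2}$. By \eqref{aparch}, $|\eps_{t-j}|\le C^j\sigma_t$. Hence $|\eps_{t-j}|\sigma_t^{-1/2}\le C^{1+\iota j}|\eps_{t-j}|^{1-\iota}$ for $0<\iota\le1/2$. Taking $\iota$ small shows that $\E D_t^{2+\eta}<\infty$ for some $\eta\in(0,1)$.

Write $m_t(u)=(\eps_t(\varphi_0+ru_1)-\eps_t)/\sigma_t$. Its Lipschitz norm on $U_T$ is at most $CrS_t/\sigma_t\le CrD_t$. We have $\exp(\delta s_t(\varphi_0+ru_1,\lambda_0))=1+Y_t(u)$, where $Y_t=\sum_{j\ge1}Y_{t,j}$ and
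\[
Y_{t,j}(u)=\Big(\frac{\sigma_{t-j}}{\sigma_t}\Big)^\delta\big\{G_j(\zeta_{t-j}+m_{t-j}(u))-G_j(\zeta_{t-j})\big\}.
\]

We first bound the weights $w_{t,j}=(c_j^++c_j^-)(\sigma_{t-j}/\sigma_t)^\delta$. Let $1/\mathcal B(z)=\sum_id_iz^i$. Induction gives $\sigma_t^\delta\ge d_i\sigma_{t-i}^\delta$, and $d_i\ge\beta_1d_{i-1}$ gives $c_j^\pm\le Cd_{j-1}$. Also $\sigma_{t-j+1}\ge c\sigma_{t-j}(1+|\zeta_{t-j}|)$. Therefore $w_{t,j}\le C(1+|\zeta_{t-j}|)^{-\delta}$. On the other hand, $w_{t,j}\le C\rho^j\sigma_{t-j}^\delta$. A weighted geometric mean of these two bounds gives
\begin{equation}\label{weights}
w_{t,j}\le C\rho^{cj}\,\sigma_{t-j}^{(\delta\wedge1)/2}\,(1+|\zeta_{t-j}|)^{-(\delta-1)_+}.
\end{equation}
Next, for $|m|,|m'|\le a$, considering separately $|z|\le2a$ and $|z|>2a$ gives
\begin{equation}\label{power}
\big|(z+m)_\pm^\delta-(z+m')_\pm^\delta\big|\le Ca(|z|+a)^{\delta-1}\big(|m-m'|/a\big)^{\delta\wedge1}.
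\end{equation}
Let $R(z,a)=a(|z|\wedge1+a)^{\delta-1}$. For $x\ge1$, we have $x^{\delta\wedge1}R(z,a)\le R(z,xa)\le x^{\delta\vee1}R(z,a)$. Use \eqref{power} with $a=CrS_{t-j}/\sigma_{t-j}$, and absorb the power of $\sigma_{t-j}$ in \eqref{weights} into the second argument of $R$. We obtain
\begin{equation}\label{Ytj}
\|Y_{t,j}\|_{\delta\wedge1}\le C\rho^{cj}R_{t-j},\qquad R_t:=R(\zeta_t,rD_t).
\end{equation}

\smallskip\noindent\emph{5/ Assumption H1.} Let $\Omega(x)=\min(x,x^{1/(2\delta+2)})$. This function is subadditive, and $\Omega(ax)\le a^{1/(2\delta+2)}\Omega(x)$ for $a\le1$. If $F$ is bounded and Lipschitz with $F(0)=0$, then $\|F(y)\|_\gamma\le C\Omega(\|y\|_{\delta\wedge1})$ for small $\gamma$. We apply this to $[\cdot]_2$, and to $F(y)=[\delta^{-1}\log(1+y)]_3$, extended by $-3$ for $y\le-1$.

If $\|s^\lambda_t\|_\infty\le1$, then $s_{t,h}=[F(Y_t)+s^\lambda_t]_2$. Otherwise $1\le Ch\log S_t$ by \eqref{slambda}, and \eqref{crude} gives $\|s_{t,h}\|_\gamma\le ChS_t^{1/2}$. In both cases,
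\[
H_t(h,T)\le C\bar H_t,\qquad \bar H_t:=hS_t^{1/2}+\Omega(rD_t)+\sum_{j\ge1}\rho^{cj}\Omega(R_{t-j}).
\]
The first two terms satisfy the moment bounds of H1, since $\E S_t^2<\infty$ and $\E D_t^{2+\eta}<\infty$. On $\{rD_t>1\}$ we have $\Omega(R_t)\le C(rD_t)^{1/2}$, so
\begin{equation}\label{large}
\E\big[(\Omega(R_t)^2+\Omega(R_t)^4)\1_{rD_t>1}\big]\le Cr^{2+\eta}.
\end{equation}
For $a\le1$ we have $R(z,a)\le Ca^{\delta\wedge1}$. Since $g$ is bounded, we also have $\E R(\zeta_0,a)\le Ca$ and
\begin{equation}\label{R2}
\E R(\zeta_0,a)^2\le C\times\begin{cases}a^2&\text{if }\delta>1/2,\\ a^2\log(e/a)&\text{if }\delta=1/2,\\ a^{1+2\delta}&\text{if }\delta<1/2.\end{cases}
\end{equation}
Put $\wt R_t=R_t\1_{rD_t\le1}$. By the definition of $r(h)$,
\begin{equation}\label{Rtilde}
\E[\wt R_t\mid\F_{t-1}]\le CrD_t,\qquad \E[\wt R_t^2\mid\F_{t-1}]\le Ch^2(1+D_t^2).
\end{equation}
Multiplying \eqref{R2} by $a^{2(\delta\wedge1)}$ shows that $\E\wt R_t^4$ is $O(r^{2+\eta})$ if $\delta\ge1/2$, and $O(r^{(1+4\delta)\wedge2})$ if $\delta<1/2$. In each case it is $O(h^{2+\kappa})$ for some $\kappa>0$. Thus $\E\bar H_t^2=O(h^2)$ and $\E\bar H_t^4=O(h^{2+\kappa})$ for some $\kappa>0$, which proves H1.

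\smallskip\noindent\emph{6/ Assumption H2.} By dominated convergence, $m_{t,h}(u)/r\to u_1^\top\dot\eps_t/\sigma_t$ in $L^2$.

Let $\wt Y_{t,j}=Y_{t,j}\1_{rD_{t-j}\le1}$ and $\wt Y_t=\sum_j\wt Y_{t,j}$, so that $|\wt Y_t|\le C\bar H_t$. By \eqref{large}, $F(Y_t)-F(\wt Y_t)$ is $o(h)$ in $L^2$. Also $|F(\wt Y_t)-\wt Y_t/\delta|\le C\bar H_t^2$. Finally $|s_{t,h}-F(Y_t)-s^\lambda_t|\le C\bar H_t^2$, because this difference is $O(\bar H_t)$ and vanishes when $\bar H_t$ is small. With \eqref{slambda},
\begin{equation}\label{expansion}
s_{t,h}(u)=\delta^{-1}\sum_{j\ge1}\wt Y_{t,j}(u)+hu_2^\top\Delta_t+o(h)\qquad\text{in }L^2 .
\end{equation}

Suppose that $\delta>1/2$. Each $\wt Y_{t,j}/h$ converges a.s., since $\zeta_{t-j}\ne0$. It is dominated by $C\rho^{cj}D_{t-j}(|\zeta_{t-j}|\wedge1)^{-(1-\delta)_+}$, which is square integrable. So $s_{t,h}(u)/h\to u^\top\nabla\log M^t_{\theta_0}$ in $L^2$, with the gradient computed term by term. This gives \eqref{quad}, and positivity follows from \eqref{nondeg}.

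Suppose now that $\delta\le1/2$. Then $r=o(h)$, so $\Gamma_F=0$. By \eqref{Ytj} and \eqref{Rtilde}, $\wt Y_t/h$ is bounded in $L^2$ and tends to $0$ in $L^1$. It therefore tends weakly to $0$ in $L^2$. So $b=(0,\E\Delta_0)$, and the two leading terms of \eqref{expansion} are asymptotically orthogonal. For $j<j'$, \eqref{Rtilde} gives
\[
\E[\wt R_{t-j}\wt R_{t-j'}]\le Cr\,\E[D_{t-j}\wt R_{t-j'}]\le Crh=o(h^2).
\]
Thus different lags are asymptotically orthogonal too.

For the contribution of lag $j$, take $t=j$ by stationarity, and condition on all noise variables except $\zeta_0$. Then $\sigma_j=\sigma_j(z)$ is a continuous function of $z=\zeta_0$, while $\sigma_0$, $D_0$ and $m_0$ are fixed. The conditional second moment of $\wt Y_{j,j}(u)-\wt Y_{j,j}(v)$ is
\[
\1_{rD_0\le1}\int\big\{G_j(z+m_0(u))-G_j(z+m_0(v))\big\}^2\,\omega_j(z)\,dz,\qquad \omega_j(z)=\Big(\frac{\sigma_0}{\sigma_j(z)}\Big)^{2\delta}g(z).
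\]
The weight $\omega_j$ is bounded, integrable and continuous at $0$. Put $e=m_0(u)-m_0(v)$, so that $e/r\to(u_1-v_1)^\top\dot\eps_0/\sigma_0$.

If $\delta<1/2$, substitute $z=-m_0(v)+ez'$. Dominated convergence shows that the integral is $(J_j\omega_j(0)+o(1))|e|^{1+2\delta}$. If $\delta=1/2$, then for each $a>0$
\[
\int_{-a}^a\big(G_j(z+e)-G_j(z)\big)^2dz=(J_j+o(1))\,e^2\log(1/|e|),
\]
and the integrand is uniformly $O(e^2)$ for $|z|>a$. The weighted integral is then $(J_j\omega_j(0)+o(1))\,e^2\log(1/|e|)$.

In both cases the conditional moment, divided by $h^2$, tends to $J_j\omega_j(0)|(u_1-v_1)^\top\dot\eps_0/\sigma_0|^{1+2\delta}$. By \eqref{Ytj} and \eqref{Rtilde}, it is dominated by $C\rho^{cj}(1+D_0^2)$. Taking expectations and summing over $j$ gives
\[
\Gamma_M(u)=\mathcal V(u_1)+u_2^\top\Sigma u_2 .
\]
This is positive for $u\ne0$, by \eqref{nondeg}. So H2 holds.

\smallskip\noindent\emph{7/ Conclusion.} Part 1 is Theorem \ref{T1} with quadratic $\Gamma_F$ and $\Gamma_M$. If $\delta\le1/2$, then $W$ has the law of
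\[
\big\{\sqrt\tau\,Z_{\mathcal V}(u_1)+\tfrac12\mathcal V(u_1)\big\}+\big\{\sqrt\tau\,u_2^\top N+\tfrac12u_2^\top\Sigma u_2\big\},
\]
with $N\sim\mathcal N(0,\Sigma)$ independent of $Z_{\mathcal V}$. This gives part 2.

The field $W_e$ splits in the same way. So the $\varphi$-part of $\xi$ is the mean of the density proportional to $\exp(-W_e(u_1,0))$. The proof of Theorem \ref{T3} applies unchanged to the subspace $\{v=(v_1,0)\}$. On this subspace $b^\top v=0$, so the alternatives used there change neither $\lambda$ nor $g$. This proves part 3.
\end{proof}

\end{document}
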